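\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dvar}{d_{\mathrm{var}}}

\begin{document}
\title{Channel Resolvability by Multiplicative Weights\\ without Truncation or Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Takahashi and Watanabe showed that a multiplicative weight update
algorithm deterministically constructs resolvability codes for a
discrete memoryless channel, for any input distribution and at any rate
above capacity. We give a short proof of this theorem. With a different
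cost function, a single run of such an algorithm suffices, and its
analysis needs no truncated measures, typical sets, types, or regret
bound.
\end{abstract}

\section{Introduction}
The channel coding theorem can be proved by drawing a codebook at random
\cite{Shannon48} or by selecting its codewords one after another
\cite{Feinstein54}. Channel resolvability, in which a codebook has to
imitate a given output distribution, was long treated only in the first
way. Han and Verd\'u formulated this problem \cite{HV93} after their
strong converse \cite{HV92} for identification via channels \cite{AD89}.

The simplest random coding proof that we know is the second moment
argument \cite{Hayashi06,Oohama13,Cuff13}, in the form with an auxiliary
output distribution given in \cite[Lemma 3]{Watanabe20}. It truncates
the channel where a likelihood ratio is large, computes the variance of
the truncated output, passes to total variation by the Cauchy--Schwarz
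inequality, and restores the discarded mass. To obtain a deterministic
construction from it, one has to add a derandomization step, such as the
method of conditional expectations.

Takahashi and Watanabe \cite{TW25} gave a non-random construction based
on the multiplicative weight update (MWU) algorithm \cite{AHK12}. Their
main result \cite[Theorem 12]{TW25} is that it achieves every rate above
capacity, for any discrete memoryless channel and any input
distribution. The proof applies a regret bound to a channel truncated by
two typicality conditions. It builds one code for each input type and a
further code to select the type. The extension to classical-quantum
channels \cite{TW26} follows the same plan.

In this paper, we prove that theorem by running an MWU algorithm once,
on the whole block. The key is the cost $t/(1+t)$, where $t$ is a scaled
likelihood ratio. It is bounded however large $t$ is, so nothing has to
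be truncated. Each weight is then an explicit product whose logarithm
controls how far the codebook falls short at one output. The single-shot
bound uses just two facts: a maximum is at least an average, and
$1+z\le e^z$. For a memoryless channel, its error term is bounded by a
product over the letters. The same bound gives the rate for i.i.d.\
inputs in \cite[Remark 13]{TW25}. It also covers general channels with
finite alphabets, which were left open in \cite{TW25}.

Several ingredients come from earlier work. The two-player game, the
best response rule, and the use of a one-sided estimate are from
\cite{TW25}. The auxiliary output distribution is used as in
\cite{Watanabe20}. The total weight is a pessimistic estimator in the
sense of Raghavan \cite{Raghavan88} and Young \cite{Young95}, for a
Chernoff bound of the kind that Ahlswede applied to this problem
\cite{Ahlswede06}. Ratios of the form $t/(1+t)$ also occur in single-shot
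coding bounds \cite{YAG13}. Our contribution is the choice of cost and
update for resolvability, and the resulting proof.

\textit{Notation:} All alphabets are finite and logarithms are natural.
We write $D(\cdot\|\cdot)$ for the relative entropy,
$I(P,W)=\sum_xP(x)D(W_x\|W_P)$ for the mutual information, and
$C(W)=\max_PI(P,W)$ for the capacity.

\section{Problem Formulation of Channel Resolvability}
A channel $W$ assigns a distribution $W_x$ on $\cY$ to each $x\in\cX$.
A codebook $\cC$ of size $L$ is a list $x_1,\dots,x_L$ of inputs, with
repetitions allowed. An input distribution $P$ and a codebook $\cC$
induce the output distributions
\[
W_P:=\sum_{x}P(x)W_x,\qquad W_\cC:=\frac1L\sum_{l=1}^LW_{x_l}.
\]
Given $P$, we want a small codebook for which the total variation
distance between them is small. Since both have total mass one, this
distance equals
\begin{equation}\label{eq:tv}
\dvar(W_P,W_\cC)=\sum_y\max\{W_P(y)-W_\cC(y),0\}.
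\end{equation}

\section{Multiplicative Weight Update Algorithm}
In each of $L$ rounds, the $\cY$-player puts weights on the outputs, and
the $\cX$-player answers with an input of largest weighted cost. These
answers form the codebook. The game has two parameters: a number
$\gamma>0$ and a distribution $Q$ on $\cY$ with $Q(y)>0$ for all $y$.

\begin{definition}[Cost]\label{def:cost}
For $x\in\cX$ and $y\in\cY$, let
\begin{align*}
m(x,y)&:=\frac{W_x(y)}{W_x(y)+\gamma Q(y)},\\
m_P(y)&:=\sum_xP(x)m(x,y).
\end{align*}
\end{definition}

Both quantities lie in $[0,1)$. Algorithm~\ref{alg} is the linear form
of the MWU algorithm \cite{AHK12}, with each factor $1-m(x,y)$ divided
by its average under $P$. A weight therefore grows when the chosen
codeword covers that output less than an average input does.

\begin{algorithm}[t]
\caption{MWU algorithm for channel resolvability}\label{alg}
\begin{algorithmic}
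\STATE Start from $w(1,y)=Q(y)$. In round $l=1,\dots,L$:
\STATE 1. The $\cY$-player announces
\[ f(l,y)=\frac{w(l,y)}{1-m_P(y)}. \]
\STATE 2. The $\cX$-player takes, with ties broken in a fixed order,
\[ x_l=\operatorname*{argmax}_{x}\sum_yf(l,y)m(x,y). \]
\STATE 3. The new weights are
\[ w(l+1,y)=f(l,y)\bigl(1-m(x_l,y)\bigr). \]
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Total weight]\label{lem:weight}
The final weights satisfy $\sum_yw(L+1,y)\le1$.
\end{lemma}
\begin{proof}
The maximum in Step 2 is at least the average over $x\sim P$. Hence
\[
\sum_yw(l+1,y)\le\sum_yf(l,y)\bigl(1-m_P(y)\bigr)=\sum_yw(l,y),
\]
and the initial weights sum to one.
\end{proof}

\section{Single-Shot Bound}
We now read off the simulation error from the final weights.

\begin{theorem}[Single-shot bound]\label{thm:single}
For any channel $W$, input distribution $P$, strictly positive
distribution $Q$, $\gamma>0$, and $L\ge1$, the codebook of
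Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:single}
\dvar(W_P,W_\cC)\le\frac\gamma L+\sum_{x,y}P(x)W_x(y)m(x,y).
\end{equation}
\end{theorem}
\begin{proof}
Fix $y$. The inequality $1+z\le e^z$ gives
\[
1-m(x,y)=\Bigl(1+\frac{W_x(y)}{\gamma Q(y)}\Bigr)^{-1}
\ge\exp\Bigl(-\frac{W_x(y)}{\gamma Q(y)}\Bigr)
\]
and $1-m_P(y)\le e^{-m_P(y)}$. Together with $z\ge\ln z$, these yield
\begin{align*}
\frac{w(L+1,y)}{Q(y)}
&\ge\sum_{l=1}^L\ln\frac{1-m(x_l,y)}{1-m_P(y)}\\
&\ge Lm_P(y)-\frac{LW_\cC(y)}{\gamma Q(y)}.
\end{align*}
Multiply by $\gamma Q(y)/L$ and use the identity
\begin{equation}\label{eq:identity}
\gamma Q(y)m(x,y)=W_x(y)-W_x(y)m(x,y),
\end{equation}
averaged over $x\sim P$. We obtain
\begin{multline*}
W_P(y)-W_\cC(y)\\
\le\frac\gamma Lw(L+1,y)+\sum_xP(x)W_x(y)m(x,y).
\end{multline*}
The right side is nonnegative, so it bounds the summand in
\eqref{eq:tv}. Sum over $y$ and apply Lemma~\ref{lem:weight}.
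\end{proof}

\section{Asymptotic Result for General Input Distribution}
Consider $n$ uses of a memoryless channel $W$, so that
$W_{x^n}=W_{a_1}\times\dots\times W_{a_n}$ for $x^n=(a_1,\dots,a_n)$.
We delete from $\cY$ any letter that no input can produce. The choice of
$Q$ comes from a textbook property of capacity
\cite[Theorem 4.5.1]{Gallager68}, whose short proof is included in
Appendix~\ref{app:capacity}.

\begin{lemma}[Capacity-achieving output]\label{lem:capacity}
If $I(P^*,W)=C(W)$, then $Q=W_{P^*}$ satisfies $D(W_a\|Q)\le C(W)$ for
every $a\in\cX$. In particular, $Q$ is strictly positive.
\end{lemma}

\begin{theorem}[Resolvability for general input distribution]
\label{thm:main}
Let $W$ be a discrete memoryless channel, let $\kappa>0$, and put
$R=C(W)+\kappa/2$. There is $\rho<1$, depending only on $W$ and
$\kappa$, with the following property. For every $n\ge1$, every
distribution $P_n$ on $\cX^n$, and every size
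\[
L\ge\exp\bigl(n(C(W)+\kappa)\bigr),
\]
Algorithm~\ref{alg}, run with $\gamma=e^{nR}$ and the $n$-fold product
$Q^n$ of the distribution in Lemma~\ref{lem:capacity}, gives a codebook
$\cC_n$ with
\[
\dvar(W_{P_n},W_{\cC_n})\le e^{-n\kappa/2}+\rho^n.
\]
Thus, for any $\eta>0$, the error is at most $\eta$ for all sufficiently
large $n$, uniformly in $P_n$ and $L$.
\end{theorem}
\begin{proof}
For $a\in\cX$, let
\[
g_a(s):=\sum_{b:\,W_a(b)>0}W_a(b)
\Bigl(\frac{W_a(b)}{e^RQ(b)}\Bigr)^{s}.
\]
Then $g_a(0)=1$ and $g_a'(0)=D(W_a\|Q)-R<0$. As $\cX$ is finite, we can
fix $s\in(0,1]$ with $\rho:=\max_ag_a(s)<1$. For $t\ge0$ we have
$t/(1+t)\le\min\{t,1\}\le t^s$. Taking
$t=W_{x^n}(y^n)/(e^{nR}Q^n(y^n))$ shows that, for every $x^n$,
\begin{equation}\label{eq:product}
\sum_{y^n}W_{x^n}(y^n)m(x^n,y^n)\le\prod_{i=1}^ng_{a_i}(s)\le\rho^n.
\end{equation}
Since $\gamma/L\le e^{-n\kappa/2}$, Theorem~\ref{thm:single} completes
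the proof.
\end{proof}

This is \cite[Theorem 12]{TW25}, with an exponentially small error. Our
cost, and hence our codebook, differs from the one built in the proof
there. That paper also uses the exponential (Hedge) form of the MWU
algorithm, whereas we use the linear form. The latter difference is
inessential: Appendix~\ref{app:hedge} proves the theorem for the exact
iteration of \cite[Algorithm 1]{TW25} as well.

Two further choices of $Q$ and $\gamma$ are worth recording. In both, we
first discard the inputs and outputs of probability zero.

\begin{remark}[I.i.d.\ input distribution]
\normalfont
For $P_n=P^n$, it suffices that $L\ge\exp(n(I(P,W)+\kappa))$. Take
$Q=W_P$ and $R=I(P,W)+\kappa/2$ in the proof above. Averaging the first
inequality of \eqref{eq:product} over $P^n$ gives the bound $g(s)^n$,
where $g=\sum_aP(a)g_a$. Here $g(0)=1$ and $g'(0)=-\kappa/2$, so
$g(s)<1$ for small $s>0$.
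\end{remark}

\begin{remark}[General channels]
\normalfont
For each $n$, let $W^{(n)}$ be any channel with finite alphabets and
$P_n$ any input distribution. Let $Q=W^{(n)}_{P_n}$, and let
$(X,Y)$ be the input and output. Suppose that a number $R$ satisfies
\[
\delta_n:=\Pr\bigl[W^{(n)}_X(Y)>e^{nR}Q(Y)\bigr]\to0,
\]
as does any $R$ above the spectral sup-mutual information rate. Take
$\gamma=e^{n(R+\kappa/2)}$. Outside the displayed event,
$m(X,Y)\le e^{-n\kappa/2}$. So for $L\ge e^{n(R+\kappa)}$, the error in
\eqref{eq:single} is at most $2e^{-n\kappa/2}+\delta_n\to0$. This is the
achievability result of \cite{HV93} for finite alphabets, obtained by
non-random coding.
\end{remark}

\section{Conclusion}
With the cost of Definition~\ref{def:cost}, one run of an MWU algorithm
resolves any input distribution of a discrete memoryless channel at any
rate above capacity. As in \cite{TW25}, each round searches over all
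input sequences, so the construction is deterministic but not efficient.
Our proof treats each output separately, and we have not extended it to
the classical-quantum channels of \cite{TW26}.

\appendix
\subsection{Proof of Lemma~\ref{lem:capacity}}\label{app:capacity}
For $0<t<1$, let $P_t$ be the mixture of $P^*$ and the point mass at $a$
with weights $1-t$ and $t$, and let $Q_t=W_{P_t}$. Since
$\sum_xP^*(x)D(W_x\|Q_t)=C(W)+D(Q\|Q_t)\ge C(W)$, we have
\[
C(W)\ge I(P_t,W)\ge(1-t)C(W)+tD(W_a\|Q_t).
\]
Thus $D(W_a\|Q_t)\le C(W)$, and letting $t\to0$ gives
$D(W_a\|Q)\le C(W)$. Finiteness of this divergence forces $Q(b)>0$
whenever $W_a(b)>0$. \qed

\subsection{The Hedge Form of the Algorithm}\label{app:hedge}
This appendix is not used in the proof of Theorem~\ref{thm:main}.
In \cite[Algorithm 1 and Definition 4]{TW25}, one fixes
$\varepsilon\in(0,\frac12]$ and a cost $\tilde m$ with values in
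$[0,1]$. The weights in round $l$ are
$\exp(-\varepsilon\sum_{k<l}\tilde m(x_k,y))$, and $x_l$ maximizes the
weighted cost. We take
\[
\tilde m(x,y)=\tfrac12\bigl(1+m(x,y)-(1-\varepsilon)m_P(y)\bigr).
\]
Put $\lambda=\varepsilon/2$ and
$z(x,y)=\lambda\bigl(m(x,y)-(1-\varepsilon)m_P(y)\bigr)$. The weights
are proportional to $v(l,y)=\exp(-\sum_{k<l}z(x_k,y))$, so $x_l$
maximizes $\sum_yv(l,y)m(x,y)$. Since $|z|\le1$ and
$z^2\le\lambda^2(m+m_P)$,
\[
e^{-z}\le1-z+z^2\le1-\lambda(1-\lambda)(m-m_P).
\]
A maximum being at least an average, $\sum_yv(l,y)$ does not increase
with $l$. Hence $v(L+1,y)\le|\cY|$ for every $y$, that is,
\[
(1-\varepsilon)m_P(y)-\frac1L\sum_{l=1}^Lm(x_l,y)
\le\frac{2\ln|\cY|}{\varepsilon L}.
\]
Multiply by $\gamma Q(y)$ and use \eqref{eq:identity}, which also gives
$\gamma Q(y)m(x,y)\le W_x(y)$. Then
\begin{multline*}
W_P(y)-W_\cC(y)\le\varepsilon W_P(y)
+\frac{2\gamma Q(y)\ln|\cY|}{\varepsilon L}\\
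+\sum_xP(x)W_x(y)m(x,y).
\end{multline*}
In the setting of Theorem~\ref{thm:main}, \eqref{eq:tv} and
\eqref{eq:product} now give
\[
\dvar(W_{P_n},W_{\cC_n})\le\varepsilon
+\frac{2n\ln|\cY|}{\varepsilon}e^{-n\kappa/2}+\rho^n.
\]
For $\varepsilon=\frac12\min\{\eta,1\}$, this is at most $\eta$ for all
sufficiently large $n$. \qed

\end{document}
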